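# On the regularity of the mean field and the convergence to a single point of stochastic approximations under a subgeometric Markov dynamic

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how much a subgeometric drift condition can say about the stochastic approximation
$$\theta_{n+1}=\theta_n+\Delta_{n+1}H_{\theta_n}(X_{n+1}),\qquad X_{n+1}\sim P_{\theta_n}(X_n,\cdot).$$
Suppose that the mean field is a gradient, that $P_\theta$ and $H_\theta$ are analytic in $\theta$ for the total variation and supremum norms, and that $\Delta_n=n^{-\gamma}$ with $2/3<\gamma\le1$. Let $r$ be the rate attached to the drift condition. If $r$ is at least stretched exponential and
$$\sum_n n^{-3/2}\sqrt{\log r(n)}=\infty,$$
then trajectories which stay in a compact set converge almost surely to a single point. For every rate for which the series is finite, we construct a dynamic, affine in $\theta$, whose iterates stay in a compact set and almost surely fail to converge. We also find the critical Hölder exponent of the mean field and of the solution of the Poisson equation, the latter weighted by the drift function. For $\beta$-Hölder data and a polynomial drift of order $d$, it equals $\min\{\beta d/(d+1),2d\}$. Every compactly supported vector field with a larger exponent is such a mean field.

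**MSC 2010 subject classifications:** Primary 62L20, 60J05; secondary 26E10.

**Keywords and phrases:** Stochastic approximation, subgeometric ergodicity, Poisson equation, quasi-analytic class.

## 1. Introduction

Many algorithms in statistics and reinforcement learning look for a root of $h(\theta)=\pi_\theta(H_\theta)$, where $\pi_\theta$ is only known as the stationary distribution of a Markov kernel $P_\theta$. Stochastic approximation does so with one transition of the chain per update of the parameter [4]. Its convergence is proved in [2] under a geometric drift condition. Subgeometric kernels are considered in [3] for adaptive MCMC, and by Debavelaere, Durrleman and Allassonnière [8] for general stochastic approximations.

The argument of [8] has two stages. Hölder estimates are first derived for $h$ and for the solution of the Poisson equation. They are then used to show that the distance from $\theta_n$ to the set of stationary points tends to zero. We ask how far each stage can be improved.

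The natural improvement of the conclusion is the convergence of $\theta_n$ itself. Tadić [18] proves it when $h=-\nabla w$ and $w$ satisfies the Łojasiewicz inequality, and verifies this inequality in applications by showing that $w$ is analytic. Smoothness of $w$ is not enough, even without noise [1]. Since $w$ is defined through $\pi_\theta$, its regularity depends on the speed of the chain.

In this paper, we locate the speed at which convergence to a point is lost for analytic data. The boundary lies strictly inside the subgeometric range. For the rates $\exp(n/\log^An)$, stable gradient algorithms with steps $n^{-\gamma}$, $2/3<\gamma\le1$, converge if $A\le2$, and they can oscillate forever if $A>2$. The polynomial and stretched exponential rates of the examples in [8] lie on the side of non-convergence.

Concerning the first stage, differentiability of stationary expectations is studied in [10] for geometrically ergodic chains and in [16] under Lyapunov conditions. Hölder bounds are deduced from polynomial convergence in [11]. These are sufficient conditions. We obtain the critical exponent under a polynomial drift, for every order of regularity of the kernel. It shows in particular that Lemma 4.4 of [8] does not hold as stated.

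The closest exact results that we know concern the simulation of an $f(p)$-coin from a $p$-coin. Exponential tails of the running time correspond to analytic $f$ [15]. For non-integer $s$, tails of order $n^{-s/2}$ in the interior correspond to $s$-Hölder $f$ [12]. The exponent $2d$ below is the counterpart of the latter result, and our examples borrow the idea of tossing coins. Our positive results apply to arbitrary kernels, with no assumption on likelihood ratios.

## 2. Framework

### 2.1. The algorithm

Let $\Theta\subset\mathbb R^m$ be open and bounded. For $\theta\in\Theta$, let $P_\theta$ be a Markov kernel on a space $\mathcal X$ and let $H_\theta:\mathcal X\to\mathbb R^m$ be measurable. From a deterministic starting point, we set
$$X_{n+1}\sim P_{\theta_n}(X_n,\cdot),\qquad\theta_{n+1}=\theta_n+\Delta_{n+1}H_{\theta_n}(X_{n+1}),\qquad\Delta_n=(n+n_0)^{-\gamma},\tag{1}$$
where $n_0\ge0$ and $1/2<\gamma\le1$. The process is stopped if it leaves $\Theta$. A trajectory is *stable* if it remains in a compact subset of $\Theta$. Stability is the purpose of the truncations in [2, 8], and we do not study it here.

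For a weight $W\ge1$, a function $f$ and a complex kernel $K$, we write $\|f\|_W=\sup|f|/W$ and $\|K\|_W=\sup(|K|W)/W$. The index is omitted when $W=1$. For any $\beta>0$, a map is *$\beta$-Hölder* if its derivatives of order $\lceil\beta\rceil-1$ exist and are locally Hölder with exponent $\beta+1-\lceil\beta\rceil$. The symbol $\partial^k$ denotes any partial derivative of order $k$. The constants $c,C>0$ may change from line to line.

### 2.2. Drift condition and rate

Let $\phi:[1,\infty)\to(0,\infty)$ be concave, increasing, unbounded and continuously differentiable, with $\phi'\to0$.

**(DRI$_\phi$)** There exist $V:\mathcal X\to[1,\infty)$, a set $\mathcal C$, a probability measure $\nu$ and $b,\delta>0$ such that, for all $\theta\in\Theta$,
$$P_\theta V+\phi\circ V\le V+b\mathbb 1_{\mathcal C},\qquad P_\theta(x,\cdot)\ge\delta\mathbb 1_{\mathcal C}(x)\nu .$$

This is the drift condition of [8], with $V$ in place of their $V^p$. They assume it on each compact set, which amounts to shrinking $\Theta$. It gives a unique stationary distribution $\pi_\theta$ (Section 4.2), and the *mean field* is $h(\theta)=\pi_\theta(H_\theta)$. Following [9], we set
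$$\Phi(v)=\int_1^v\frac{du}{\phi(u)},\qquad R=\Phi^{-1},\qquad r=R'=\phi\circ R,\qquad\lambda=\log\frac r{r(0)}.$$
Since $\lambda'=\phi'\circ R$, the function $\lambda$ is concave and increasing, with $\lambda(0)=0$ and $\lambda(t)=o(t)$. Hence $\omega(t)=\sqrt{\lambda(t)/t}$ is non-increasing.

### 2.3. Classical results used in the proofs

**(F1)** [19] Let $s>0$ be a non-integer and $l>s$ an integer. A bounded continuous function on a ball, whose differences of order $l$ and step $\rho$ are $O(\rho^s)$, is $s$-Hölder on smaller balls, with the corresponding bound on its norm.

Moreover, for any $s>0$, a compactly supported $s$-Hölder function has a Littlewood–Paley decomposition $f=\sum_{j\ge0}f_j$ with $\|f_j\|\le C2^{-js}$. Here $|\hat f_j|\le|\hat f|$, and $\hat f_j$ is supported in $\{|\xi|\le2^j\}$ and, for $j\ge1$, in $\{|\xi|\ge2^{j-2}\}$.

**(F2)** [7, Chapter 11] A bounded real function on $\mathbb R$ with spectrum in $[-\sigma,\sigma]$ satisfies $f'^2+\sigma^2f^2\le\sigma^2\|f\|^2$.

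**(F3)** Let $(M_k)$ be non-decreasing and log-convex, with $M_0=1$. Let $\mathcal E_M$ be the class of functions such that, locally, $|\partial^kf|\le C^{k+1}k!\,M_k$ for all $k$. It is stable under products and under reciprocals of non-vanishing functions [6]. Suppose further that
$$\sup_k(M_{k+1}/M_k)^{1/k}<\infty\qquad\text{and}\qquad\sum_k(k!\,M_k)^{-1/k}=\infty.\tag{2}$$
Then $\mathcal E_M$ is quasi-analytic and generates a polynomially bounded o-minimal structure [17]. Consequently ([14], see also [6, Section 6]), for $w\in\mathcal E_M$ and any point $\theta^*$, there is $\mu\in(0,1)$ such that
$$|w(\theta)-w(\theta^*)|^\mu\le C|\nabla w(\theta)|\quad\text{near }\theta^*.\tag{3}$$

## 3. Regularity and convergence under subgeometric conditions

We begin with polynomial drifts.

**(H$_\beta$)** (DRI$_\phi$) holds with $\phi(v)=c_0v^{1-a}$, where $0<a<1$. For $W=V^\kappa$, where $0\le\kappa<1-a$, the maps $\theta\mapsto P_\theta$ and $\theta\mapsto H_\theta$ are $\beta$-Hölder for $\|\cdot\|_W$.

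The order of the drift and the critical exponent are
$$d=\frac{1-a-\kappa}a,\qquad s^*=\min\Big\{\frac{\beta d}{d+1},\,2d\Big\}.$$

**Theorem 3.1.** *Fix $\beta$, $c_0$, $a$ and $\kappa$.*

*(i) Assume (H$_\beta$). Let $s>0$ be a non-integer with $s\le\beta d/(d+1)$ and $s<2d$. Then $h$ is $s$-Hölder. Moreover, the Poisson equation $g-P_\theta g=H_\theta-h(\theta)$ has a solution $g_\theta$ such that, on each closed ball of $\Theta$, the $s$-Hölder norms of $\theta\mapsto g_\theta(x)$ and $\theta\mapsto P_\theta g_\theta(x)$ are at most $CV(x)$.*

*(ii) Let $s>s^*$. Every compactly supported $s$-Hölder map $f:\mathbb R^m\to\mathbb R^m$ coincides on $\Theta$ with the mean field of a dynamic satisfying (H$_\beta$). The kernels are irreducible and aperiodic on a countable space, $\mathcal C$ is a single point, and $H$ does not depend on $\theta$. If $s>2d$, then $P_\theta$ can be taken affine in $\theta$.*

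**Remark 3.1.** The weight in hypotheses (H1) and (H2) of [8] has the form $V^\kappa$, and our $d$ is the exponent of their Remark 3.4. For $\beta\le1$ and $d>1$, they state that $g_\theta$ is Hölder with any exponent below $\beta(d-1)/d$, for the weight $V^{1/p}$. Part (i) gives the exponent $\beta d/(d+1)$ for every $d>0$, for the weight $V$. Since $h=H_\theta-g_\theta+P_\theta g_\theta$, part (ii) shows that the pair $(g_\theta,P_\theta g_\theta)$ admits no exponent above $s^*$ in general, whatever the weight.

**Remark 3.2.** Lemma 4.4 of [8] states that $h$ is $\beta$-Hölder. Take $a=1/7$, $\kappa=3/7$ and $\beta=1$, so that $d=3$. The dynamics of part (ii) then satisfy (DRI) and (H1)–(H3) of [8], with their $p$, $q$ and $s$ equal to 2. But $s^*=3/4$, so $h$ can be nowhere differentiable. The discrepancy comes from Eq. (11) of [8], which has the same norm on both sides and would therefore force geometric ergodicity. We use no estimate from [8].

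We now turn to the convergence of the iterates, with analytic data and a general $\phi$.

**(AN)** The maps $\theta\mapsto P_\theta$ and $\theta\mapsto H_\theta$ are real analytic for $\|\cdot\|$. In particular, each $H_\theta$ is bounded.

**(QA)** $\displaystyle\sum_{n\ge1}n^{-3/2}\sqrt{\lambda(n)}=\infty$.

**Theorem 3.2.** *(i) Assume (QA), and that $\lambda(n)\ge cn^\tau$ for some $\tau>0$. Assume (DRI$_\phi$), (AN), $h=-\nabla w$ and $\gamma>2/3$. Then, almost surely on the event that the trajectory is stable, $\theta_n$ converges to a root of $h$.*

*(ii) Let $\phi$ be such that (QA) fails, and let $\Theta=(-5,5)^2$. There is a dynamic satisfying (DRI$_\phi$) and (AN) with the following properties.*

- *$P_\theta$ is irreducible, aperiodic and affine in $\theta$, and $H_\theta$ is polynomial in $\theta$.*
- *$h=-\nabla w$, where $w\ge0$ is smooth and $\{h=0\}=\{w=0\}=\{0\}\times[-1,1]$.*
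- *For every $\gamma\in(1/2,1]$, every $X_0$ and every $\theta_0\in(0,4]\times[-4,4]$, the iterates remain in $[-4,4]^2$. Almost surely, every point of $\{0\}\times[-\frac12,\frac12]$ is a limit point of $(\theta_n)$.*

**Remark 3.3.** If $\log\lambda(n)/\log n$ has a limit, (QA) forces this limit to be 1, and the growth assumption in (i) is automatic. Among such rates, (QA) is therefore necessary and sufficient. For example, if $\phi(v)=v/(\log\log v)^A$ for large $v$, then $\lambda(n)\sim n/\log^An$, and (QA) means $A\le2$.

**Remark 3.4.** The second parts of both theorems describe what follows from a drift condition. They do not concern the particular Metropolis and EM algorithms of [8], whose mean fields are given by explicit integrals.

## 4. Proof of Theorems 3.1(i) and 3.2(i)

### 4.1. Sketch of proof

We express $h$ and $g_\theta$ through the powers of a killed kernel $Q_\theta$. For real $\theta$, the drift condition makes these powers small (Lemma 4.1).

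The main observation is that positivity controls the kernel at complex parameters. At distance $y$ from the real domain, its norm is $1+O(y^2)$ rather than $1+O(y)$ (Lemma 4.2). Thus $Q_\theta^n$ varies on the scale $n^{-1/2}$. This produces both the exponent $2d$ and the square root in (QA).

Under (QA), we deduce that $w$ is quasi-analytic (Lemma 4.3). A bound on the noise (Lemma 4.4) and inequality (3) then give convergence (Lemma 4.5).

### 4.2. The killed kernel

The first lemma is a version of the argument of [9].

**Lemma 4.1.** *Let $K$ be a sub-Markov kernel and $U\ge0$ a finite function with $KU\le U-c\,\phi(1+U)$. Then $\sum_{k\ge n}K^k1\le U/(c\,r(cn))$.*

*Proof.* Set $\Psi_t(u)=R(\Phi(1+u)+t)-R(t)$, so that $\Psi_t(0)=0$ and $\Psi_0(u)=u$. With $y=\Phi(1+u)$, we have $\Psi_t'(u)=r(y+t)/r(y)$. This is non-increasing because $\log r$ is concave. Hence Jensen's inequality and the convexity of $R$ give, with $y=\Phi(1+U)$,
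$$K\Psi_{t+c}(U)\le\Psi_{t+c}(U)-c\,r(y+t+c)\le R(y+t)-R(t+c)\le\Psi_t(U)-c\,r(t).$$
By iteration, $c\sum_kr(ck)K^k1\le U$. We conclude because $r$ is increasing. □

Set $Q_\theta=P_\theta-\delta\mathbb 1_{\mathcal C}\otimes\nu$ and $G_\theta=\sum_{n\ge0}Q_\theta^n$. The function $\bar V=V+b/\delta$ satisfies $Q_\theta\bar V\le\bar V-\phi\circ V$, and $\phi(1+\bar V)\le C\phi(V)$. As $\lambda(cn)\ge c\lambda(n)$ for $c\le1$, we obtain
$$\sum_{k\ge n}Q_\theta^k1\le CVe^{-c\lambda(n)}.\tag{4}$$
In particular, $\mathcal C$ is not empty, and so $\nu(V)<\infty$.

We also have $\delta G_\theta\mathbb 1_{\mathcal C}=G_\theta(1-Q_\theta1)=1$, which shows that the finite measure $\nu G_\theta$ is invariant. Conversely, a stationary distribution satisfies $\pi=\pi Q_\theta+\delta\pi(\mathcal C)\nu$, and is proportional to $\nu G_\theta$ by iteration. Therefore
$$h(\theta)=\frac{\nu G_\theta H_\theta}{\nu G_\theta1},\qquad\text{and we set}\qquad g_\theta=G_\theta H_\theta-h(\theta)\,G_\theta1.\tag{5}$$
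The denominator is at least 1. The convergence of $G_\theta H_\theta$ under (H$_\beta$) follows from (7) below. Since $\nu(g_\theta)=0$, we have $P_\theta g_\theta=Q_\theta g_\theta$, so $g_\theta$ solves the Poisson equation.

### 4.3. Control of the kernel at complex parameters

The next lemma is an integrated form of Glaeser's inequality for nonnegative functions.

**Lemma 4.2.** *Let $(K_t)_{|t|\le t_0}$ be sub-Markov kernels, $K'$ and $K''$ bounded signed kernels, and $z\in\mathbb C$ with $|z|\le1$.*

*(i) If $\|K_t-K_0-tK'\|\le A|t|^\alpha$ with $1<\alpha<2$, then $\|K_0+zK'\|\le1+C|z|^\alpha$.*

*(ii) If $\|K_t-K_0-tK'-t^2K''\|\le A|t|^3$, then $\|K_0+zK'\|\le1+C|z|^2$.*

*The constant depends only on $A$, $t_0$, $\alpha$ and bounds for $\|K'\|$ and $\|K''\|$.*

*Proof.* After adding a cemetery state, we may assume that the $K_t$ are Markov. Fix $x$, and let $p,p',p''$ be the densities of $K_0(x,\cdot)$, $K'(x,\cdot)$, $K''(x,\cdot)$ with respect to a common measure. Set $q=|p'|$ and $y=|z|$. Pointwise,
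$$|p+zp'|-p-\operatorname{Re}(z)p'\le\min\{2yq,\ y^2q^2/(2p)\}.\tag{6}$$
Since $\int p=1$ and $\int p'=0$, it suffices to bound the integral of the right-hand side.

(i) The positivity of $K_t$ and $K_{-t}$ gives $\int(tq-p)_+\le Ct^\alpha$ for $0<t\le t_0$. This extends to all $t>0$ because $\int q$ is finite. The quantity $I=\int_y^\infty(tq-p)_+t^{-3}dt$ equals $q^2/(2p)$ if $yq\le p$, and is at least $q/(2y)$ otherwise. So the right-hand side of (6) is at most $4y^2I$, whose integral is at most $Cy^\alpha$.

(ii) Set $J(t)=(tq-p-t^2|p''|)_+$. In the same way, $\int J(t)\le C\min(t^3,t)$. Where $p>0$ and $q^2>16p|p''|$, we have $J(t)\ge3p/4$ for $2p/q\le t\le4p/q$. Hence
$$\frac{q^2}p\le16|p''|+15\int_0^\infty J(t)\,t^{-3}dt.$$
This also holds where $p=0<q$, since the last integral is then infinite. Thus $\int q^2/p\le C$. □

### 4.4. Proof of Theorem 3.1(i)

We first remove the weight. By Jensen's inequality, $P_\theta W\le W+b\mathbb 1_{\mathcal C}$. So $\bar W=W+b/\delta$ satisfies $Q_\theta\bar W\le\bar W$. The kernels
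$$K_\theta(x,dy)=Q_\theta(x,dy)\bar W(y)/\bar W(x)$$
are therefore sub-Markov, and they are $\beta$-Hölder for $\|\cdot\|$. The function $U=\bar V/\bar W\ge1$ is comparable to $V^{1-\kappa}$, and
$$K_\theta U\le U-c_0V^{1-a}/\bar W\le U-c(1+U)^{d/(d+1)}.$$
Lemma 4.1, applied with the function $v^{d/(d+1)}$, gives
$$\sum_{k\ge n}K_\theta^k1\le CU(1+n)^{-d}.\tag{7}$$

Let $f_\theta$ be $H_\theta/\bar W$ or $1/\bar W$, and set $D_\theta=\sum_nK_\theta^nf_\theta$. Then $\bar WD_\theta$ is $G_\theta H_\theta$ or $G_\theta1$. By (5), (F1) and the Poisson equation, it suffices to show that, for a large $l$, the differences of $\theta\mapsto D_\theta(x)$ of order $l$ and small step $\rho$ are at most $CU(x)\rho^s$, locally uniformly in $\theta$.

Set $\mu=s/d$, so that $\mu\le\beta/(d+1)$ and $\mu<2$. Choose $\alpha\in(\mu,\min(\beta,2))$, with $\alpha>1$ if $\beta>1$. Fix $\theta$ and a unit vector $e$, and write $K_t,f_t,D_t$ for the values at $\theta+te$. Let $\hat K_z$ and $\hat f_z$ be the Taylor polynomials of degree $\lceil\beta\rceil-1$ at $t=0$. Then
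$$\|\hat K_z\|\le1+C|z|^\alpha\qquad(|z|\le1).$$
This is trivial if $\beta\le1$, and follows from Lemma 4.2(i) otherwise.

Let $N=\lceil\rho^{-\mu}\rceil$. On the disc $|z|\le N^{-1/\alpha}$, we have $\|\hat K_z^n\|\le C$ for $n\le N$. For small $\rho$, the radius of this disc exceeds $2l\rho$. For $0\le t\le l\rho$ and $n\le N$, the identity
$$K_t^n-\hat K_t^n=\sum_{j<n}K_t^j(K_t-\hat K_t)\hat K_t^{n-1-j}$$
and (7) give $|K_t^nf_t-\hat K_t^n\hat f_t|\le CU\rho^\beta$. Hence the polynomial $\hat D_z=\sum_{n<N}\hat K_z^n\hat f_z$ satisfies
$$|D_t-\hat D_t|\le CU(N^{-d}+N\rho^\beta)\le CU\rho^s .$$
Finally, $|\hat D_z|\le CN$ on the disc. By Cauchy's inequality, its difference of order $l$ and step $\rho$ is at most $CN(\rho N^{1/\alpha})^l$. As $\mu<\alpha$, this is $O(\rho^s)$ when $l$ is large enough. □

### 4.5. Quasi-analyticity of the mean field

**Lemma 4.3.** *Assume (DRI$_\phi$), (AN) and $\lambda(n)\ge cn^\tau$ for some $\tau>0$. Then, near each point, $h\in\mathcal E_M$, where for some $c_1>0$*
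$$M_k=\sup_{n\ge1}e^{-c_1(\lambda(n)-\lambda(1))}\big(\omega(1)/\omega(n)\big)^k.\tag{8}$$
*If (QA) holds, this sequence satisfies (2).*

*Proof.* We have $1\le\omega(1)/\omega(n)\le\sqrt n$. So $(M_k)$ is finite and non-decreasing, with $M_0=1$. It is log-convex as a supremum of geometric sequences.

Let $F_\theta$ be 1 or a coordinate of $H_\theta$. The functions $u_n(\theta)=\nu Q_\theta^nF_\theta$ extend holomorphically to a common complex neighbourhood of the given point. For real $\theta$ near this point, a real unit vector $e$ and small complex $z$, Lemma 4.2(ii) gives $\|Q_{\theta+ze}\|\le1+C_1|z|^2$. Together with (4), this yields
$$|u_n(\theta+ze)|\le Ce^{C_1n|z|^2}\quad(z\text{ complex}),\qquad|u_n(\theta+te)|\le Ce^{-c\lambda(n)}\quad(t\text{ real}).$$

For $n\ge1$, take $Y=c'\omega(n)$, with $c'$ so small that these bounds hold for $|z|\le Y$ and $C_1nY^2\le c\lambda(n)/2$. In the upper half-disc of radius $Y$, the harmonic measure of the diameter seen from $iy$ is $1-\frac4\pi\arctan(y/Y)$. It is at least $1/2$ for $y\le Y/3$. As $\log|u_n|$ is subharmonic,
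$$|u_n(\theta+iye)|\le Ce^{-c\lambda(n)/4}\qquad(0\le y\le Y/3).$$
This holds for all $\theta$ and $e$. Cauchy's inequalities therefore give
$$|\partial^ku_n|\le C^{k+1}k!\,\omega(n)^{-k}e^{-c\lambda(n)/4}.$$
Take $c_1=c/8$. Since $\sum_ne^{-c_1\lambda(n)}<\infty$, we get $\sum_nu_n\in\mathcal E_M$. Then $h\in\mathcal E_M$ by (5).

Let $A=2/\tau$. For $n>k^A$, we have $\lambda(n)\ge ckn^{\tau/2}$, so the corresponding term of (8) is at most $C(\sqrt n\,e^{-cn^{\tau/2}})^k\le C^k$. For $n\le k^A$, we use the monotonicity of $\omega$. Thus
$$M_k^{1/k}\le C/\omega(k^A)\le Ck^{A/2}.$$
By log-convexity, $M_{k+1}/M_k\le M_{2k}^{1/k}\le Ck^A$, which is the first part of (2). Moreover,
$$\sum_k(k!\,M_k)^{-1/k}\ge c\sum_k\omega(k^A)/k.$$
The last series diverges together with $\int_1^\infty\omega(t)\,dt/t$, that is, under (QA). □

### 4.6. Control of the fluctuations

The next two lemmas are also needed in Section 6. They use the following hypothesis.

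**(P)** (AN) holds and, for each $a\in(0,1)$, (DRI$_\phi$) holds with $\phi(v)=c_av^{1-a}$ for some $c_a>0$ and some $V$.

For a family $F_\theta$ which is analytic for $\|\cdot\|$, set $\xi_k^F=F_{\theta_{k-1}}(X_k)-\pi_{\theta_{k-1}}(F_{\theta_{k-1}})$.

**Lemma 4.4.** *Assume (P), and let $0<\varepsilon<\gamma-1/2$. Almost surely on stable trajectories, for all large $n$,*
$$\Big|\sum_{k=n+1}^l\Delta_k\xi_k^F\Big|\le n^{\varepsilon-\gamma}\sqrt{l-n}\qquad(n<l\le2n).$$
*Consequently, these sums are $O(n^{\varepsilon+1/2-\gamma})$ uniformly in $l>n$.*

*Proof.* It suffices to work on the event that the trajectory stays in a given compact set $\mathcal K$. Let $\eta>0$ be small, and take $V$ from (P) with $a=\eta^2$. By concavity, $V^\eta$ satisfies the drift condition with $\phi(v)=cv^{1-\eta}$.

We apply Theorem 3.1(i) to $F$ and $V^\eta$, with $\kappa=0$ and $\beta=1$. On $\mathcal K$, the Poisson solution $g_\theta$ and $\bar g_\theta=P_\theta g_\theta$ then have $(1-\eta)$-Hölder norms at most $CV^\eta$. Furthermore,
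$$\mathbb E\big[V(X_k);\ \theta_0,\dots,\theta_{k-1}\in\mathcal K\big]\le V(X_0)+bk.$$
So $V^\eta(X_k)$ has an $L^{1/\eta}$ norm at most $Ck^\eta$ on this event. As in [4], we write
$$\xi_k^F=\big[g_{\theta_{k-1}}(X_k)-\bar g_{\theta_{k-1}}(X_{k-1})\big]+\big[\bar g_{\theta_{k-1}}(X_{k-1})-\bar g_{\theta_k}(X_k)\big]+\big[\bar g_{\theta_k}(X_k)-\bar g_{\theta_{k-1}}(X_k)\big].$$
We bound the three weighted sums in $L^{1/\eta}$.

- The first, stopped on leaving $\mathcal K$, is a martingale. Burkholder's inequality gives $Cn^{\eta-\gamma}\sqrt{l-n}$.
- Summation by parts bounds the second by $Cn^{\eta-\gamma}$.
- Since $|\theta_k-\theta_{k-1}|\le C\Delta_k$, the third is at most $Cn^{\eta-\gamma}(l-n)n^{-\gamma(1-\eta)}$.

If $\gamma(1-\eta)\ge1/2$, the total is at most $Cn^{\eta-\gamma}\sqrt{l-n}$. The sum thus exceeds $n^{4\eta-\gamma}\sqrt{l-n}$ with probability at most $Cn^{-3}$. We take $4\eta\le\varepsilon$ and apply the Borel–Cantelli lemma to the pairs $(n,l)$. The last claim follows by summing over dyadic blocks. □

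The following argument is essentially that of [18].

**Lemma 4.5.** *Assume (P) and $h=-\nabla w$ with $w$ smooth. Almost surely on stable trajectories, $\nabla w(\theta_n)\to0$. If moreover $\gamma>2/3$ and (3) holds at every point, then $\theta_n$ converges.*

*Proof.* Fix a compact set containing the trajectory and a small $T>0$. Choose times $n_j$ such that $T_j=\sum_{n_j<k\le n_{j+1}}\Delta_k\in[T,2T]$, and set $y_j=\theta_{n_j}$.

By Lemma 4.4, the partial sums of the noise within block $j$ are $O(n_j^{\varepsilon-\gamma/2})$. Now $n_j\ge cj^{1/(1-\gamma)}$ if $\gamma<1$, and $n_j$ grows exponentially if $\gamma=1$. These sums are therefore eventually at most $j^{-\rho}$, for any finite $\rho<\gamma/(2-2\gamma)$. We can take $\rho>1/2$, and $\rho>1$ if $\gamma>2/3$.

Set $A_j=|\nabla w(y_j)|+j^{-\rho}$. As $\nabla w$ is Lipschitz and $T$ is small, we have within block $j$
$$|\theta_k-y_j|\le4T|\nabla w(y_j)|+2j^{-\rho}.\tag{9}$$
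It follows that $y_{j+1}-y_j=-T_j\nabla w(y_j)+O(T^2|\nabla w(y_j)|+j^{-\rho})$. By Taylor's formula,
$$w(y_{j+1})\le w(y_j)-cA_j^2+C_2j^{-2\rho}.$$
Hence $w(y_j)$ has a limit $w_\infty$ and $A_j\to0$. With (9), this proves the first claim.

For the second, set $E_j=w(y_j)-w_\infty+C_2\sum_{i\ge j}i^{-2\rho}$. Then $E_j\to0$ and $E_j-E_{j+1}\ge cA_j^2$, so $E_j>0$. The limit set of $(y_j)$ is compact and $w=w_\infty$ on it. So (3) gives $|w(y_j)-w_\infty|^\mu\le CA_j$ for large $j$, with a single $\mu<1$. As $\rho>1$, we may increase $\mu$ so that $\mu(2\rho-1)\ge\rho$. Then $E_j^\mu\le CA_j$, and
$$E_j^{1-\mu}-E_{j+1}^{1-\mu}\ge(1-\mu)E_j^{-\mu}(E_j-E_{j+1})\ge cA_j .$$
Thus $\sum_jA_j<\infty$, and $\theta_n$ converges by (9). □

### 4.7. Proof of Theorem 3.2(i)

The rate $r$ grows faster than any power. So, for every $a\in(0,1)$,
$$R(t)\le1+tr(t)\le Cr(t)^{1/(1-a)}.$$
This means that $\phi(v)\ge c_av^{1-a}$, and (P) holds. By Lemma 4.3, $\nabla w$ belongs locally to a class $\mathcal E_M$ satisfying (2). So does $w$, since $(M_k)$ is non-decreasing. Then (F3) gives (3), and Lemma 4.5 concludes. □

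## 5. Example: Markov chains with a prescribed mean field

### 5.1. Presentation of the chains

Fix a simplex containing $\overline\Theta$ in its interior, with vertices of norm at most $L$, where $L\ge1$. Under $\mathbb P_\theta$, let $Z_1,Z_2,\dots$ be independent random vertices with mean $\theta$. Their law is given by the barycentric coordinates of $\theta$, which are positive and affine.

We consider representations
$$f(\theta)=\sum_{N\ge0}\mathbb E_\theta F_N(Z_1,\dots,Z_N),\qquad\theta\in\Theta.\tag{10}$$
For a non-decreasing weight $\Omega\ge1$, let $[f]_\Omega$ be the infimum of $\sum_N\Omega(N)\|F_N\|$ over these representations. This quantity is homogeneous and countably subadditive in $f$.

**Lemma 5.1.** *Suppose that $[f]_\Omega<\infty$. There are irreducible aperiodic kernels $P_\theta$ on a countable space, affine in $\theta$, and a function $S$ such that $\pi_\theta(S)=f(\theta)$. They can be chosen to have either of the following properties, with $\mathcal C$ a single point.*

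*(i) $S$ is bounded, and (DRI$_\phi$) holds for every $\phi$ whose rate satisfies $r(N)^4=O(\Omega(N))$.*

*(ii) In the case $\Omega(N)=(1+N)^d$, (H$_\beta$) holds for every $\beta$, with $H=S$.*

*Proof.* Set $\ell=0$ in case (i) and $\ell=\kappa/a$ in case (ii). Take a representation (10) of finite cost, and discard the indices with $F_N=0$. Let
$$p_N=\epsilon\|F_N\|\Big/\sum_{t=1}^{N+1}t^\ell,$$
with $\epsilon>0$ such that $\sum_Np_N\le1/2$.

The states are a point $o$ and the triples $(N,z,t)$, where $1\le t\le2N+1$ and $z$ is a word of $\min(N,2N+1-t)$ vertices. From $o$, the chain moves to $(N,\emptyset,2N+1)$ with probability $p_N$, and otherwise stays at $o$. Elsewhere, $t$ decreases by one, and a vertex with the law of $Z_1$ is appended if $z$ has fewer than $N$ letters. The value $t=0$ is identified with $o$.

The mean return time $T=1+\sum_Np_N(2N+1)$ is finite and does not depend on $\theta$. The word is complete when $t\le N+1$. On those states we set
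$$S(N,z,t)=\frac T\epsilon\,t^\ell\,\frac{F_N(z)}{\|F_N\|},$$
and $S=0$ elsewhere. Averaging over one excursion from $o$ gives $\pi_\theta(S)=f(\theta)$.

The minorization holds with $\mathcal C=\{o\}$, $\nu=\delta_o$ and $\delta=1/2$. As $\lambda'\to0$, there is $t_0$ such that $r(t+2)\le2r(t)$ for $t\ge t_0$. Set $V=R(t_0+2t)$. Away from $o$,
$$V-P_\theta V\ge2r(t_0+2t-2)\ge r(t_0+2t)=\phi\circ V.$$
At $o$, we only need $\sum_Np_NR(t_0+4N+2)<\infty$.

In case (i), this follows from $R(t_0+4N+2)\le C(N+1)r(N)^4$, which holds because $\lambda$ is subadditive.

In case (ii), $R(t)=(1+ac_0t)^{1/a}$, and the series is at most $C\sum_N\|F_N\|(1+N)^d$. Moreover, $W\asymp(1+t)^\ell$, so $\|S\|_W<\infty$. The transitions depending on $\theta$ decrease $W$, so the linear part of $P_\theta$ is bounded for $\|\cdot\|_W$. □

### 5.2. Representation of band-limited functions

The next construction is an operator form of the Poisson estimator of [5]. We denote by $\Pi_n$ a Poisson variable with mean $n$.

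**Lemma 5.2.** *Let $f$ be bounded on $\mathbb R^m$, with spectrum in $\{|\xi|\le\sigma\}$. For any real $n\ge L\sigma$,*
$$[f]_\Omega\le\|f\|\,e^{L^2\sigma^2/(2n)}\,\mathbb E\,\Omega(\Pi_{2n}).$$

*Proof.* Set
$$F_N(z_1,\dots,z_N)=e^{-n}\frac{n^N}{N!}\Big[\prod_{i=1}^N\Big(1+\frac{z_i\cdot\nabla}n\Big)f\Big](0).$$
By independence, the expectation replaces each $z_i$ by $\theta$. The series (10) is then $\sum_k(\theta\cdot\nabla)^kf(0)/k!=f(\theta)$. The rearrangement is justified by $\|(\theta\cdot\nabla)^kf\|\le(L\sigma)^k\|f\|$.

Each factor preserves the condition on the spectrum. By (F2) along lines and the Cauchy–Schwarz inequality, it multiplies the supremum norm by at most $q=(1+L^2\sigma^2/n^2)^{1/2}\le2$. For vector-valued $f$, we apply this to each scalar projection. The cost is therefore at most $\|f\|e^{n(q-1)}\mathbb E\,\Omega(\Pi_{nq})$, and $n(q-1)\le L^2\sigma^2/(2n)$. □

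### 5.3. Polynomial rates: proof of Theorem 3.1(ii)

Write $f=\sum_jf_j$ as in (F1).

Suppose first that $s>2d$. Lemma 5.2, with $\Omega(N)=(1+N)^d$ and $n=L^24^j$, gives $[f_j]_\Omega\le C2^{j(2d-s)}$. This is summable, and Lemma 5.1(ii) applies.

Suppose now that $s>\beta d/(d+1)$. Set $\ell=\kappa/a$ and
$$b_j=C2^{-js}\ge2\|f_j\|,\qquad N_j=\lceil2^{j\beta/(d+1)}\rceil,\qquad p_j=\epsilon b_j\Big/\sum_{t=1}^{N_j}t^\ell,$$
with $m\sum_jp_j\le1/2$. The states are $o$ and $(j,i,\pm,t)$, where $1\le i\le m$ and $1\le t\le N_j$. From $o$, the chain moves to $(j,i,\pm,N_j)$ with probability
$$\tfrac12p_j\big(1\pm f_j^i(\theta)/b_j\big),$$
where $f_j^i$ is the $i$-th coordinate of $f_j$, and otherwise stays at $o$. The counter $t$ then decreases to 0, which is identified with $o$.

The mean return time $T$ does not depend on $\theta$. With $(e_i)$ the canonical basis, set $H(j,i,\pm,t)=\pm Tt^\ell e_i/\epsilon$ and $H(o)=0$. Then $\pi_\theta(H)=f(\theta)$.

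Take $V$ as in Lemma 5.1, so that $\|H\|_W<\infty$. The drift condition requires $\sum_jp_jN_j^{1/a}<\infty$. By (F2), the $\beta$-Hölder norm of $f_j/b_j$ is $O(2^{j\beta})$. So $P_\theta$ is $\beta$-Hölder for $\|\cdot\|_W$ as soon as $\sum_jp_jN_j^\ell2^{j\beta}<\infty$. Both series have terms of order $2^{j(\beta d/(d+1)-s)}$, and both converge. □

### 5.4. Faster rates, including the Weibull one

Let $(\mu_k)_{k\ge1}$ be non-decreasing, with $k\le\mu_k\le Ck^C$. Let $\mathcal D$ be the class of smooth functions such that $\|\partial^kf\|\le C_f^{k+1}\mu_1\cdots\mu_k$ for all $k$. It is stable under products, differentiation and affine substitutions. It also contains the product of a compactly supported element with a function analytic near its support.

**Lemma 5.3.** *Let $\psi$ be concave and increasing, with $\psi(0)=0$, $\psi(t)=o(t)$ and $\psi(\mu_k^2/k)=o(k)$. Then $[f]_{e^\psi}<\infty$ for every compactly supported $f\in\mathcal D$.*

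*Proof.* By concavity, $\psi(N)\le\psi(n)(1+N/n)$. Hence $\mathbb Ee^{\psi(\Pi_{2n})}\le e^{5\psi(n)}$ once $\psi(n)\le n$. In particular, each Littlewood–Paley piece $f_j$ has finite cost.

Integration by parts in the Fourier transform gives, for some $C_1\ge1$ and all $j,k\ge1$,
$$\|f_j\|\le C2^{jm}(C_1\mu_k2^{-j})^k.$$
For large $j$, let $k=k_j$ be the largest integer with $eC_1\mu_k\le2^j$. Then $k_j\le2^j$ and $k_j/j\to\infty$.

Take $n=L^24^j/k$, so that $n\ge L2^j$. By maximality of $k$, we have $n\le C\mu_{k+1}^2/(k+1)$, and so $\psi(n)=o(k)$. Lemma 5.2 gives
$$[f_j]_{e^\psi}\le C2^{jm}e^{-k_j/2+o(k_j)},$$
which is summable. □

Recall that a function is Gevrey of order $\varsigma$ if, locally, $|\partial^kf|\le C^{k+1}(k!)^\varsigma$.

**Corollary 5.4.** *Suppose that $\lambda(n)\asymp n^\tau$ with $0<\tau<1$, and set $\varsigma=(1+\tau)/(2\tau)$. Under (DRI$_\phi$) and (AN), the mean field is Gevrey of order $\varsigma$. Conversely, every compactly supported Gevrey field of order $\varsigma'\in(1,\varsigma)$ coincides on $\Theta$ with such a mean field.*

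*Proof.* Maximizing in (8) gives $M_k\le C^kk^{k(1-\tau)/(2\tau)}$. For the converse, apply Lemmas 5.3 and 5.1(i) with $\mu_k=k^{\varsigma'}$ and $\psi=4\lambda$. □

The drift used in [8] for a Weibull target of shape $\eta\in(0,1)$ has $\tau=\eta/(2-\eta)$. Its critical Gevrey order is thus $1/\eta$.

## 6. Application to stochastic gradient: proof of Theorem 3.2(ii)

We build a potential which pushes the first coordinate to zero through infinitely many slanted barriers. Each barrier can be passed at one end only, and these ends alternate.

### 6.1. Construction of the dynamic

Set $\psi(t)=4\lambda(t)+\sqrt t$. As (QA) fails, $\sum_i(\psi(2^i)/2^i)^{1/2}<\infty$. Choose a continuous, strictly increasing $\tilde\psi\ge\psi$, with $\tilde\psi(0)=0$ and $\tilde\psi/\psi\to\infty$, for which this series is still finite. Set
$$\mu_k=C\big(k\,\tilde\psi^{-1}(k)\big)^{1/2}\le Ck^{3/2}.$$
The indices with $2^i\le\tilde\psi^{-1}(k)<2^{i+1}$ contribute $O((\tilde\psi(2^{i+1})/2^i)^{1/2})$ to $\sum_k1/\mu_k$, so this sum is finite. By monotonicity, $\mu_k\ge k$ for all $k$ if $C$ is large. Finally, $\psi(\mu_k^2/k)=o(k)$, so Lemma 5.3 applies.

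Let $\Lambda$ be the distribution function of $\sum_il_iU_i$, where the $U_i$ are independent and uniform on $[0,1]$, $l_i\propto1/\mu_i$ and $\sum_il_i=1$. This classical construction [13, Section 1.3] gives $\|\Lambda^{(k)}\|\le2^k/(l_1\cdots l_k)$, so $\Lambda\in\mathcal D$. We have $\Lambda=0$ on $(-\infty,0]$, $\Lambda=1$ on $[1,\infty)$, and $\Lambda'>0$ on $(0,1)$. Define
$$\chi(t)=\Lambda(t-3)\Lambda(5-t),\qquad\zeta(t)=\Lambda(2t+2)\Lambda(3-t).$$
The function $\chi$ is supported in $[3,5]$, and $\chi'\le-c_*<0$ on $[\frac{17}4,\frac{19}4]$. The function $\zeta$ is supported in $[-1,3]$, is non-decreasing on $[-1,2]$, and equals 1 on $[-\frac12,2]$.

Write $\theta=(u,v)$. For $k\ge1$, set
$$\sigma_k=(-1)^k,\qquad\ell_k(\theta)=10^ku-\sigma_kv,\qquad D_k(\theta)=\chi(\ell_k(\theta))\,\zeta(\sigma_kv).$$
On the support of $D_k$ we have $2\le10^ku\le8$, so these supports are disjoint. For positive numbers $\varepsilon_k$ and $\eta_k$ with $\sum_{k\ge0}\eta_k=1$, let
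$$w_0(\theta)=A(u)+B(v)+\sum_{k\ge1}\varepsilon_kD_k(\theta),$$
where $A(0)=B(0)=0$ and
$$A'(u)=u\sum_{k\ge0}\eta_k\Lambda(10^k|u|-1),\qquad B'(v)=v\Lambda(|v|-1).$$
The functions that we realize as stationary means are
$$f^1=\frac{\partial_uw_0/u-1}{16-u^2}=\sum_{k\ge0}\eta_k\frac{\Lambda(10^k|u|-1)-1}{16-u^2}+\sum_{k\ge1}\varepsilon_k\frac{\partial_uD_k}{u(16-u^2)},$$
$$f^2=\frac{\partial_vw_0-v}{16-v^2}=\frac{v(\Lambda(|v|-1)-1)}{16-v^2}+\sum_{k\ge1}\varepsilon_k\frac{\partial_vD_k}{16-v^2}.$$

In each term on the right, the numerator vanishes near the zeros of the denominator. After multiplication by a cutoff in $\mathcal D$ equal to 1 on $\Theta$, each term is a compactly supported element of $\mathcal D$. It has finite cost by Lemma 5.3.

We now choose the $\varepsilon_k$, and then the $\eta_k$ for $k\ge1$, so small that the series above converge with all their derivatives, that $[(f^1,f^2)]_{e^\psi}<\infty$, and that
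$$\varepsilon_k\|\zeta'\|\le1,\qquad8\sum_{i\ge k}\eta_i\le c_*\varepsilon_k\qquad(k\ge1).\tag{11}$$
The remaining mass is given to $\eta_0$.

Lemma 5.1(i) provides affine kernels and a bounded $S=(S_1,S_2)$ with $\pi_\theta(S)=(f^1,f^2)$. These kernels satisfy (DRI$_\phi$). Thanks to the term $\sqrt t$ in $\psi$, they also satisfy every polynomial drift condition. For a small $\epsilon_0>0$, set
$$H_\theta(x)=-\epsilon_0\Big(u\big[1+(16-u^2)S_1(x)\big],\ \ v+(16-v^2)S_2(x)\Big).$$
Then (AN) and (P) hold, and $h=-\nabla w$ with $w=\epsilon_0w_0\ge0$.

If $\epsilon_0$ is small, each step of (1) acts on each coordinate as a strictly increasing map on $[-4,4]$, and it sends $\pm4$ into $(-4,4)$. The map of the first coordinate fixes 0. Hence the iterates remain in $(0,4]\times[-4,4]$.

### 6.2. Geometry of the potential

**Lemma 6.1.** *We have $\{h=0\}=\{w=0\}=\{0\}\times[-1,1]$. Moreover, $\langle\nabla\ell_k,h\rangle\ge0$ on*
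$$\Sigma_k=\big\{\tfrac{17}4\le\ell_k\le\tfrac{19}4,\ -\tfrac12\le\sigma_kv\le2\big\}.$$

*Proof.* On the line $u=0$, we have $w_0=B(v)$ and $\nabla w_0=(0,B'(v))$. Both vanish exactly for $|v|\le1$. For $u\ne0$, we have $w_0>0$, and $\partial_uw_0=A'(u)\ne0$ outside the supports of the $D_k$.

On the support of $D_k$, we differentiate along $(10^{-k},\sigma_k)$, which leaves $\ell_k$ constant. The derivative of $w_0$ is
$$10^{-k}A'(u)+B'(\sigma_kv)+\varepsilon_k\chi(\ell_k)\zeta'(\sigma_kv).$$
The first term is positive. For $-1\le\sigma_kv\le2$, the other two are nonnegative. For $\sigma_kv\ge2$, their sum is at least 1 by (11). So there is no critical point there.

On $\Sigma_k$, we have $\zeta=1$, $\zeta'=0$ and $10^ku\le8$. The last bound shows that the terms of $A'(u)$ with index below $k$ vanish. Therefore, by (11),
$$-\langle\nabla\ell_k,\nabla w_0\rangle=-10^kA'(u)+B'(\sigma_kv)-\varepsilon_k\chi'(\ell_k)|\nabla\ell_k|^2\ge-8\sum_{i\ge k}\eta_i+c_*\varepsilon_k\ge0.\qquad\square$$

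Write $\theta_n=(u_n,v_n)$. By Lemmas 4.5 and 6.1, almost surely,
$$u_n\to0\qquad\text{and}\qquad\limsup_n|v_n|\le1.\tag{12}$$

### 6.3. Oscillation of the iterates

We first show that the barriers are reached so late that the noise cannot carry the iterates across them. In this subsection, constants may depend on the trajectory.

**Lemma 6.2.** *Almost surely, for every integer $M\ge1$, there is $c>0$ such that $u_n\ge cn^{-1/M}$ for all $n\ge1$.*

*Proof.* Set $F_\theta=-\epsilon_0[1+(16-u^2)S_1]$, so that $u_{n+1}=u_n(1+\Delta_{n+1}F_{\theta_n}(X_{n+1}))$. Its mean is $\pi_\theta(F_\theta)=-\partial_uw/u$. This is a series of functions which vanish near $u=0$, and it converges with all its derivatives. Hence it is $O(u^M)$.

By Lemma 4.4 and $\sum_n\Delta_n^2<\infty$,
$$\log u_n=y_n+O(1),\qquad\text{where }y_n=\sum_{k=1}^n\Delta_k\pi_{\theta_{k-1}}(F_{\theta_{k-1}}).$$
The increments of $y_n$ are bounded, and $|y_{n+1}-y_n|\le Cu_n^M\le Ce^{My_n}$. It follows that $e^{-My_{n+1}}-e^{-My_n}\le C$. Thus $u_n^{-M}\le Cn$. □

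*End of the proof of Theorem 3.2(ii).* Fix $M$ and $\varepsilon>0$ with $1/M+\varepsilon<\gamma-1/2$. For large $k$, we have $\ell_k(\theta_0)>5$, while $\limsup_n\ell_k(\theta_n)\le1$ by (12). Let $l$ be the first time at which $\ell_k(\theta_l)<17/4$. Let $n-1$ be the last earlier time at which $\ell_k(\theta_{n-1})>19/4$.

Since $\ell_k(\theta_n)\le19/4$, we have $10^ku_n\le9$. By Lemma 6.2, $10^k\le Cn^{1/M}$. In particular, $n\to\infty$ as $k\to\infty$. So $|v_i|\le2$ for all $i\ge n$ when $k$ is large.

Suppose that $\sigma_kv_i\ge-1/2$ for all $n\le i<l$. Then all these $\theta_i$ lie in $\Sigma_k$. By Lemmas 6.1 and 4.4,
$$\frac12<\ell_k(\theta_{n-1})-\ell_k(\theta_l)\le|\nabla\ell_k|\Big(C\Delta_n+\Big|\sum_{i=n+1}^l\Delta_i\xi_i^H\Big|\Big)\le Cn^{1/M+\varepsilon+1/2-\gamma}.$$
This is impossible for large $k$.

Hence, for each large $k$, there is a time $i\ge n$ with $(-1)^kv_i<-1/2$. It follows that $\liminf v_n\le-1/2$ and $\limsup v_n\ge1/2$. As $v_{n+1}-v_n\to0$ and $u_n\to0$, every point of $\{0\}\times[-\frac12,\frac12]$ is a limit point. □

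## 7. Conclusion

We have identified two limits of the approach to stochastic approximation through subgeometric drift conditions.

Under a polynomial drift of order $d$ with $\beta$-Hölder data, the critical regularity of the mean field is $\min\{\beta d/(d+1),2d\}$. Above this exponent, the mean field is arbitrary.

For analytic data with bounded $H$, a gradient mean field and steps $n^{-\gamma}$ with $2/3<\gamma\le1$, convergence of stable trajectories to the set of roots can be strengthened to convergence to a point. Among rates that are regular in the sense of Remark 3.3, this holds for every such dynamic exactly when $\sum_nn^{-3/2}\sqrt{\log r(n)}$ diverges.

We have not treated the endpoint $s=2d$ in Theorem 3.1(i), nor the steps $\gamma\le2/3$ in Theorem 3.2(i).
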